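# THE OPTIMAL CONDITION FOR UNIFORM GEOMETRIC CONVERGENCE OF LAVRENTIEV-TYPE METHODS UNDER A CENTER-LIPSCHITZ HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Lavrentiev equation $F(x)+\alpha(x-x_0)=y^\delta$ for a monotone operator $F$ in a real Hilbert space, under the center-Lipschitz range condition of Argyros and George with constant $L$. Let $d$ bound $\|x_0-\hat x\|+\delta/\alpha$, where $\hat x$ is an exact solution and $\delta$ is the noise level. Argyros and George proved that Newton's method converges geometrically, uniformly in $\alpha$, under a condition that forces $Ld\le 1/16$. We give a two-step method with continuation in $\alpha$ which has this property whenever $Ld<2$, the cost being counted in evaluations of $F$. The constant $2$ is optimal: in infinite dimensions, for $Ld\ge2$, no deterministic method based on values of $F$ and $F'$ has a uniform geometric error bound. For $Ld<2$ the best convergence factor $q^*$ satisfies $1-q^*\asymp 2-Ld$. For Newton's method itself we extend the range to $Ld<0.43$ and show that it cannot be extended beyond $1/2$.

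*Key words and phrases:* Ill-posed problems, Lavrentiev regularization, monotone operator, center-Lipschitz condition, lower complexity bound.

*2010 Mathematics Subject Classification:* 65J15, 65J20, 47J06, 47H05, 65Y20.

## 1. Introduction

Let $X$ be a real Hilbert space and let $F:D(F)\subseteq X\to X$ be monotone, that is, $\langle F(x)-F(u),x-u\rangle\ge0$ on $D(F)$. We write $U(x,r)$ for the open ball with center $x$ and radius $r$. Suppose that the ill-posed equation

$$F(x)=y \tag{1.1}$$

has a solution $\hat x$, and that we are given $y^\delta$ with $\|y-y^\delta\|\le\delta$. Lavrentiev regularization [16] approximates $\hat x$ by the solution $x_\alpha^\delta$ of

$$H_\alpha(x):=F(x)+\alpha(x-x_0)-y^\delta=0, \tag{1.2}$$

where $\alpha>0$ and $x_0$ is an initial guess. Put $R_\alpha(x)=F'(x)+\alpha I$. George and Elmahdy [7] solved (1.2) by Newton's method

$$x_{n+1}=x_n-R_\alpha(x_n)^{-1}H_\alpha(x_n) \tag{1.3}$$

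under a Lipschitz-type condition on $F'$. Schemes in which $\alpha$ decreases at every step were analyzed in [5, 11], also under Lipschitz-type conditions. Argyros and George [3] studied (1.3) under a weaker condition of center type.

To state it, put $\rho=\|x_0-\hat x\|$ and fix $d>0$ with

$$\rho+\frac\delta\alpha\le d. \tag{1.4}$$

**Assumption 1.** *For some $r>d$, the set $\Omega=U(x_0,r)\cap U(\hat x,r)$ lies in $D(F)$, and $F$ is Fréchet differentiable on $\Omega$.*

**Assumption 2.** (cf. [3], Assumption 8) *There is $L>0$ such that for all $x,u\in\Omega$ and $v\in X$ one can find $\Phi(x,u,v)\in X$ with*

$$[F'(x)-F'(u)]v=F'(u)\Phi(x,u,v),\qquad \|\Phi(x,u,v)\|\le L\|v\|\,(\|x-x_0\|+\|u-x_0\|).$$

In [3] these properties are required on a set containing $\Omega$. The main result there, Theorem 2.5, assumes

$$\frac L2\rho^2+\rho+\frac\delta\alpha\le\eta\le\min\Big\{\frac1{16L},\,r(1-q_0)\Big\},\qquad q_0=\frac{1-\sqrt{1-16L\eta}}2, \tag{1.5}$$

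and gives $\|x_n-x_\alpha^\delta\|\le \eta q_0^n/(1-q_0)$. The point of this bound is its uniformity in $\alpha$. For fixed $\alpha$, equation (1.2) can be solved by a contraction without any smallness condition, but the contraction factor tends to $1$ as $\alpha\to0$.

Center conditions were also used in [4] and, for the method with the derivative frozen at $x_0$, in [2, 17]. The usual contraction estimate near a point $x$ has the factor $L\|x-x_0\|$ for the frozen method, where only the case $u=x_0$ of Assumption 2 is needed. For (1.3) the factor is $2L\|x-x_0\|$. Neither estimate helps once $Ld\ge1$, and we know of no uniform geometric bound in that range.

We determine exactly how large $Ld$ may be. The positive result needs only a part of Assumption 2.

**Assumption 3.** *Assumption 2 holds for those pairs $x,u\in\Omega$ in which $x=x_0$ or $u=x_0$.*

For $\beta\ge\alpha$ let $G_\beta=R_\beta(x_0)^{-1}H_\beta$. Our basic iteration is

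$$z_{n+1}=z_n+\tfrac12(z_n-z_{n-1})-\tfrac12\big(G_\beta(z_n)-G_\beta(z_{n-1})\big)-\tau G_\beta(z_n),\qquad z_{-1}=z_0, \tag{1.6}$$

with a fixed step size $\tau$. A step costs one value of $F$ and one linear solve. We prove the following.

- Under Assumptions 1 and 3 with $Ld<2$, iteration (1.6), combined with a bounded number of changes of $\beta$, has error at most $Cq^n$ after $n$ values of $F$. Here $C$ and $q<1$ depend only on $L$, $d$ and $r$ (Theorem 2.4).
- In infinite dimensions, no deterministic method using values of $F$ and $F'$ has such a uniform bound with $q<\min\{1,Ld/2\}$. This holds even for smooth $F$ satisfying Assumption 2 on all of $X$ (Theorem 5.4).
- Under Assumptions 1 and 2 with $r>d(1+Ld/2)$, method (1.3) converges for $Ld<(2\sqrt7-4)/3=0.4305\ldots$ (Theorem 2.5). It can cycle whenever $Ld>1/2$ (Example 5.1), so a different iteration is needed to reach the constant $2$.

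**Remark 1.1.** The constant $C$ that we obtain is very large, and we have not optimized it. The changes of $\beta$ need no values of $F$, but they need $O(\ln\ln(1/\alpha))$ additional linear solves as $\alpha\to0$ (Section 4). The exact threshold for (1.3), which lies between $0.43$ and $0.5$, remains open.

**Remark 1.2.** Several ideas come from elsewhere. Iteration (1.6) combines Polyak's momentum [14] with a correction of Popov's type [15]. The estimates of Lemma 2.2 are of hypomonotone and cohypomonotone type. Alacaoglu, Kim and Wright [1] showed, with sublinear rates, that cohypomonotone problems can be solved when the product of the modulus and the Lipschitz constant is below one; see [18] for a single-call method in that range. Their resolvent argument suggested the constant $2$. Inequality (2.3) goes back to an argument of Halpern [8]. The lower bound uses a resisting oracle [12], chains in the sense of [6], John's slowly rotating maps [9], and nearly symmetric triangular matrices of the kind studied by Kahan [10].

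Section 2 contains the convergence theorems, Section 3 the error bounds under source conditions, and Section 4 the choice of parameters. The examples proving sharpness are in Section 5.

## 2. Convergence analysis

Assumptions 1 and 3 and condition (1.4) are in force throughout this section. Put $\ell=r-d$. By monotonicity $\langle F'(u)v,v\rangle\ge0$, and so

$$\|R_\beta(u)^{-1}\|\le1/\beta,\qquad \|R_\beta(u)^{-1}F'(u)\|\le1\qquad(u\in\Omega,\ \beta>0).$$

Consequently

$$\|R_\beta(u)^{-1}[F'(x)-F'(u)]\|\le L(\|x-x_0\|+\|u-x_0\|) \tag{2.1}$$

if $x=x_0$ or $u=x_0$. Under Assumption 2 this holds for all $x,u\in\Omega$.

The first lemma collects essentially known facts (cf. [16]) in the form required on $\Omega$.

**Lemma 2.1.** *Let $\beta\ge\alpha$. Then $H_\beta$ maps $\Omega$ bijectively onto an open set, and its inverse is differentiable. It has a zero $x_\beta^\delta$, and*

$$\|x_\beta^\delta-x_0\|\le d,\qquad \|x_\beta^\delta-\hat x\|\le d. \tag{2.2}$$

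*In particular $U(x_\beta^\delta,\ell)\subseteq\Omega$. For $\beta>\beta'\ge\alpha$,*

$$\|x_{\beta'}^\delta-x_\beta^\delta\|^2\le\|x_{\beta'}^\delta-x_0\|^2-\|x_\beta^\delta-x_0\|^2. \tag{2.3}$$

**Proof.** On the convex set $\Omega$ we have $\|F'(x)\|\le(1+Lr)\|F'(x_0)\|$. Thus $H_\beta$ is Lipschitz, and it is strongly monotone with constant $\beta$. Let $K\subset\Omega$ be nonempty, closed and convex, with metric projection $P_K$, and let $f\in X$. For small $t>0$ the map $x\mapsto P_K(x-t(H_\beta(x)-f))$ is a contraction. Its fixed point $x\in K$ satisfies

$$\langle H_\beta(x)-f,\,x-z\rangle\le0\quad\text{for all }z\in K. \tag{2.4}$$

If $x$ is interior to $K$, then $H_\beta(x)=f$.

Take for $K$ a closed ball about a point $u\in\Omega$. Then (2.4) with $z=u$ gives $\beta\|x-u\|\le\|f-H_\beta(u)\|$, so $x$ is interior when $f$ is near $H_\beta(u)$. Hence $H_\beta(\Omega)$ is open. The inverse is Lipschitz by strong monotonicity, and it is differentiable because $R_\beta(u)$ is boundedly invertible.

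Next take $f=0$ and $K=\overline{U(x_0,r')}\cap\overline{U(\hat x,r')}$ with $d<r'<r$. With $z=\hat x$, (2.4) and monotonicity give

$$\langle x-x_0,x-\hat x\rangle\le\frac\delta\beta\|x-\hat x\|.$$

For $s=\|x-\frac12(x_0+\hat x)\|$ this implies $s^2-\rho^2/4\le(\delta/\beta)(s+\rho/2)$, that is, $s\le\rho/2+\delta/\beta$. So $x$ satisfies (2.2), is interior to $K$, and is a zero of $H_\beta$.

Finally let $a=x_\beta^\delta-x_0$ and $b=x_{\beta'}^\delta-x_0$. Monotonicity gives $\langle\beta'b-\beta a,a-b\rangle\ge0$, or equivalently $(\beta-\beta')\langle a,b-a\rangle\ge\beta'\|a-b\|^2$. Hence $\langle a,b-a\rangle\ge0$, which is (2.3). ∎

Now suppose that $Ld<2$. After decreasing $r$ we may assume $Lr<2$. Define

$$\sigma=\frac{Lr}2,\qquad \tau=\frac{1-\sigma^2}{32},\qquad q=\Big(1+\frac\tau3\Big)^{-1/2},\qquad \varepsilon=\frac{\ell\sqrt\tau}{108}. \tag{2.5}$$

**Lemma 2.2.** *Let $Lr<2$, $\beta\ge\alpha$ and $x,u\in\Omega$. Then*

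$$\|G_\beta(x)-G_\beta(u)-(x-u)\|\le2\sigma\|x-u\|. \tag{2.6}$$

*In particular $\|G_\beta(x)\|\le3\|x-x_\beta^\delta\|$. If $\|G_\beta(x)\|\le\ell/3$, then also*

$$\|x-x_\beta^\delta-G_\beta(x)\|\le2\sigma\|G_\beta(x)\|, \tag{2.7}$$

*and hence $\|x-x_\beta^\delta\|\le3\|G_\beta(x)\|$.*

**Proof.** We have

$$G_\beta'(x)-I=R_\beta(x_0)^{-1}[F'(x)-F'(x_0)],\qquad G_\beta'(x)^{-1}-I=R_\beta(x)^{-1}[F'(x_0)-F'(x)].$$

By (2.1) both operators have norm at most $2\sigma$. The first bound gives (2.6).

Let $g=G_\beta(x)$, and let $t^*$ be the supremum of all $t\in[0,1]$ for which the segment $[0,tg]$ lies in the open set $G_\beta(\Omega)$. For $t<t^*$ put $z(t)=G_\beta^{-1}(tg)$. Then $z(0)=x_\beta^\delta$ and $\|z'(t)-g\|\le2\sigma\|g\|$. Since $(1+2\sigma)\|g\|<\ell$, the curve has a limit at $t^*$ which belongs to $U(x_\beta^\delta,\ell)\subseteq\Omega$. Thus $t^*g\in G_\beta(\Omega)$, and openness forces $t^*=1$. By injectivity $z(1)=x$. The mean value inequality for $z(t)-tg$ now gives (2.7). ∎

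**Lemma 2.3.** *Let $Lr<2$, $\beta\ge\alpha$, $z_0\in\Omega$ and $\|G_\beta(z_0)\|\le\varepsilon$. Then the iterates (1.6) stay in $\Omega$, and*

$$\|z_n-x_\beta^\delta\|\le\frac{\ell}{36}\,q^n\qquad(n\ge0). \tag{2.8}$$

**Proof.** Write

$$e_n=z_n-x_\beta^\delta,\qquad g_n=G_\beta(z_n),\qquad v_n=z_n-z_{n-1},\qquad p_n=\tfrac12(e_n+g_n),$$

$$\xi_n=\tfrac12(v_n-g_n+g_{n-1}),\qquad w_n=p_n+\xi_n=p_{n-1}+v_n .$$

Then (1.6) takes the form

$$v_{n+1}=\xi_n-\tau g_n,\qquad w_{n+1}=w_n-\tau g_n. \tag{2.9}$$

We study the quantity $V_n=\|w_n\|^2+\|\xi_n\|^2-2\tau\|e_n\|^2$.

Suppose that $\|e_j\|\le\ell/9$ for $j\le n+1$. Then Lemma 2.2 applies at these points and gives

$$\|\xi_j\|\le\sigma\|v_j\|,\qquad \tfrac12\|e_j-g_j\|\le\sigma\min\{\|e_j\|,\|g_j\|\}.$$

In particular $\|p_j-g_j\|\le\|g_j\|$. This and the parallelogram law yield

$$2\langle p_j,g_j\rangle\ge\|p_j\|^2,\qquad \|p_j\|^2\ge\frac{1-\sigma^2}2\big(\|e_j\|^2+\|g_j\|^2\big)\ge16\tau\|e_j\|^2. \tag{2.10}$$

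Since $p_j=w_j-\xi_j$, it follows that

$$V_j\ge\tfrac12\|p_j\|^2-2\tau\|e_j\|^2\ge6\tau\|e_j\|^2. \tag{2.11}$$

By (2.9) we have $w_n+\xi_n=p_n+2v_{n+1}+2\tau g_n$, and therefore

$$\|w_{n+1}\|^2+\|v_{n+1}\|^2=\|w_n\|^2+\|\xi_n\|^2-2\tau\langle p_n,g_n\rangle-4\tau\langle v_{n+1},g_n\rangle-2\tau^2\|g_n\|^2.$$

Because $g_n=2p_n-e_n$,

$$-4\langle v_{n+1},g_n\rangle=-8\langle v_{n+1},p_n\rangle+2\big(\|e_{n+1}\|^2-\|e_n\|^2-\|v_{n+1}\|^2\big).$$

We combine these two identities with (2.10) and with $\|\xi_{n+1}\|^2\le(1-32\tau)\|v_{n+1}\|^2$. This gives

$$V_{n+1}-V_n\le-\tau\|p_n\|^2+8\tau\|p_n\|\|v_{n+1}\|-34\tau\|v_{n+1}\|^2\le-\frac\tau2\|p_n\|^2-2\tau\|v_{n+1}\|^2 .$$

On the other hand,

$$V_{n+1}\le\|p_n+v_{n+1}\|^2+\|v_{n+1}\|^2\le\tfrac32\|p_n\|^2+4\|v_{n+1}\|^2 .$$

Hence $(1+\tau/3)V_{n+1}\le V_n$, and the same holds for all earlier indices. Lemma 2.2 gives $\|e_0\|\le3\varepsilon$, and $\xi_0=0$ gives $V_0\le\|p_0\|^2\le4\|e_0\|^2$. By (2.11),

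$$\|e_{n+1}\|\le3\varepsilon\tau^{-1/2}q^{n+1}=\frac\ell{36}q^{n+1}.$$

It remains to justify the supposition, which we do by induction. Estimate (2.8) holds for $n=0$. If it holds up to the index $n$, then by (2.9)

$$\|e_{n+1}\|\le\|e_n\|+\|v_n\|+3\tau\|e_n\|\le\frac{4\ell}{36}=\frac\ell9 .$$

So the argument above applies and gives (2.8) for $n+1$. ∎

To reach the region where Lemma 2.3 applies, we follow the curve $\beta\mapsto x_\beta^\delta$. Let $k$ be the least integer with $q^k\le\sqrt\tau/36$.

**Method (M).** Start with $u_0=x_0$, $\beta_0=\infty$ and $j=0$.

1. If $\|G_\alpha(u_j)\|\le\varepsilon$, run (1.6) indefinitely with $\beta=\alpha$ and $z_0=u_j$.
2. Otherwise choose $\beta_{j+1}\in(\alpha,\beta_j)$ with $\varepsilon/2\le\|G_{\beta_{j+1}}(u_j)\|\le\varepsilon$. Make $k$ steps of (1.6) with $\beta=\beta_{j+1}$ and $z_0=u_j$. Put $u_{j+1}=z_k$, increase $j$ by one, and return to step 1.

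Let $x_{n,\alpha}^\delta$ be the point obtained after a total of $n$ steps of (1.6). It is computed from $F'(x_0)$ and $n$ values of $F$.

**Theorem 2.4.** *Suppose that (1.4) and Assumptions 1 and 3 hold, that*

$$Ld<2,$$

*and that $r$ has been decreased, if necessary, so that $Lr<2$. Then method (M) is well defined, its iterates lie in $\Omega$, and step 2 is executed at most $144d^2/\varepsilon^2$ times. Moreover,*

$$\|x_{n,\alpha}^\delta-x_\alpha^\delta\|\le Cq^n\qquad(n\ge0), \tag{2.12}$$

*where $q$ is given by (2.5) and $C=2rq^{-144kd^2/\varepsilon^2}$. Both constants depend only on $L$, $d$ and $r$.*

**Proof.** Put $x_\infty^\delta=x_0$. Then (2.3) is also true for $\beta=\infty$. We claim that each $u_j$ produced by the method lies in $\Omega$ and satisfies

$$\|u_j-x_{\beta_j}^\delta\|\le\varepsilon/12. \tag{2.13}$$

This is trivial for $j=0$. Assume it for some $j$, and assume that $\|G_\alpha(u_j)\|>\varepsilon$.

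The function $\beta\mapsto\|G_\beta(u_j)\|$ is continuous. If $j\ge1$, its value at $\beta_j$ is at most $\varepsilon/4$, by Lemma 2.2. If $j=0$, it is bounded by $\|F(x_0)-y^\delta\|/\beta$, which tends to $0$ as $\beta\to\infty$. In both cases $\beta_{j+1}$ exists. Lemma 2.3 then gives (2.13) for $j+1$, because $\ell q^k/36\le\varepsilon/12$.

By Lemma 2.2 and the choice of $\beta_{j+1}$ we have $\|u_j-x_{\beta_{j+1}}^\delta\|\ge\varepsilon/6$. Together with (2.13) this gives

$$\|x_{\beta_{j+1}}^\delta-x_{\beta_j}^\delta\|\ge\varepsilon/12 .$$

By (2.3), each execution of step 2 therefore increases $\|x_{\beta_j}^\delta-x_0\|^2$ by at least $\varepsilon^2/144$. By (2.2) this quantity never exceeds $d^2$. Hence the number $j^*$ of executions is at most $144d^2/\varepsilon^2$.

For $n\ge kj^*$, Lemma 2.3 with $\beta=\alpha$ bounds the error by $(\ell/36)q^{n-kj^*}$. For $n<kj^*$ the error is at most $2r$, since the iterates lie in $\Omega$. This proves (2.12). ∎

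For Newton's method itself, a direct use of (2.2) already improves (1.5).

**Theorem 2.5.** *Suppose that (1.4) and Assumptions 1 and 2 hold. Put $h=Ld$, and assume*

$$h<\frac{2\sqrt7-4}{3},\qquad r>d\Big(1+\frac h2\Big).$$

*Then $q_1:=2h+\frac34h^2<1$, the iterates (1.3) lie in $\Omega$, and*

$$\|x_n-x_\alpha^\delta\|\le\frac{hd}2\,q_1^{\,n-1}\qquad(n\ge1).$$

**Proof.** Let $a_n=\|x_n-x_\alpha^\delta\|$, and suppose $x_n\in\Omega$. We have

$$x_{n+1}-x_\alpha^\delta=R_\alpha(x_n)^{-1}\big[F(x_\alpha^\delta)-F(x_n)-F'(x_n)(x_\alpha^\delta-x_n)\big].$$

So (2.1) and the mean value inequality give

$$a_{n+1}\le La_n\int_0^1\big(\|x_n-x_0\|+\|x_\alpha^\delta+t(x_n-x_\alpha^\delta)-x_0\|\big)\,dt .$$

For $n=0$ this reads $a_1\le La_0^2/2\le hd/2$. If $n\ge1$ and $a_n\le hd/2$, then (2.2) gives

$$a_{n+1}\le L\big(2d+\tfrac32a_n\big)a_n\le q_1a_n .$$

Since $hd/2<\ell$, all iterates remain in $\Omega$. ∎

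**Remark 2.6.** Suppose that (1.5) holds, and take $d=\eta$. Then $q_0(1-q_0)=4h$, so $q_0\ge4h\ge q_1$ and $r\ge d/(1-q_0)>d(1+h/2)$. Thus both of our theorems apply. For $n\ge1$ the bound in Theorem 2.5 is at most one eighth of the bound in [3].

## 3. Error bounds under source conditions

We now estimate the distance from the iterates of (M) to $\hat x$.

**Assumption 4.** *There is a continuous, strictly increasing function $\varphi:(0,\bar\alpha]\to(0,\infty)$ with $\varphi(0+)=0$ and*

$$\alpha\|R_\alpha(x_0)^{-1}(x_0-\hat x)\|\le\varphi(\alpha)\qquad(0<\alpha\le\bar\alpha).$$

For self-adjoint $F'(x_0)$, this follows by the spectral theorem from the source condition $x_0-\hat x=\varphi(F'(x_0))v$, $\|v\|\le1$, in Assumption 9 of [3].

**Theorem 3.1.** *Let the hypotheses of Theorem 2.4 and Assumption 4 hold, with $\alpha\le\bar\alpha$ and $\delta>0$. Put $n_\delta=\min\{n\ge0:Cq^n\le\delta/\alpha\}$ and $\bar c=1+3r/\ell$. Then*

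$$\|x_{n_\delta,\alpha}^\delta-\hat x\|\le\bar c\Big(\varphi(\alpha)+\frac\delta\alpha\Big). \tag{3.1}$$

**Proof.** The element $g=G_\alpha(\hat x)=R_\alpha(x_0)^{-1}(y-y^\delta+\alpha(\hat x-x_0))$ has norm at most $\varphi(\alpha)+\delta/\alpha$. If $\|g\|\le\ell/3$, Lemma 2.2 gives $\|x_\alpha^\delta-\hat x\|\le3\|g\|$. Otherwise (2.2) gives $\|x_\alpha^\delta-\hat x\|\le d\le3d\|g\|/\ell$. It remains to add (2.12). ∎

Let $\psi(\lambda)=\lambda\varphi^{-1}(\lambda)$. For small $\delta$, define $\alpha_\delta$ by $\alpha_\delta\varphi(\alpha_\delta)=\delta$. Then $\delta/\alpha_\delta=\varphi(\alpha_\delta)=\psi^{-1}(\delta)\to0$, so (1.4) holds for small $\delta$ with any fixed $d>\rho$. We obtain the following.

**Corollary 3.2.** *Let $L\rho<2$, and let Assumptions 1, 3 and 4 hold with some $d\in(\rho,2/L)$. For $\alpha=\alpha_\delta$ and $\delta\to0$, method (M) reaches the accuracy $O(\psi^{-1}(\delta))$ with $O(\ln(1/\psi^{-1}(\delta)))$ values of $F$.*

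## 4. Implementation and adaptive choice of the parameter

**4.1. The choice of $\beta_{j+1}$.** Once $F(u_j)$ is known, a value of $f(\beta)=\|G_\beta(u_j)\|$ costs one linear solve. We have

$$\partial_\beta G_\beta(u_j)=R_\beta(x_0)^{-1}\big(u_j-x_0-G_\beta(u_j)\big).$$

Hence $\ln(r+f)$ is a $1$-Lipschitz function of $\ln\beta$.

Apply bisection to $\ln\beta$, starting from $[\alpha,\beta_j]$. For $j=0$, use the right endpoint $\bar\beta=4\|F(x_0)-y^\delta\|/\varepsilon$ instead. Until an admissible value is found, we have $f>\varepsilon$ at the left endpoint and $f<\varepsilon/2$ at the right one. The logarithmic length of the interval is then at least $\ln\frac{r+\varepsilon}{r+\varepsilon/2}$. So the search ends after $O(\ln(2+\ln(\bar\beta/\alpha)))$ solves.

**4.2. The balancing principle.** If $\varphi$ is unknown, the rule of Pereverzev and Schock [13] applies as it does in [3]. Let $\mu>1$ and $\alpha_i=\mu^i\alpha_0\le\bar\alpha$ for $0\le i\le i_{\max}$. Suppose that the hypotheses of Theorem 3.1 hold for $\alpha_0$, and that $\alpha_0\le\alpha_\delta<\alpha_{i_{\max}}$. Let $\tilde x_i$ be the approximation in (3.1) for $\alpha=\alpha_i$, and put

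$$s=\max\{i:\|\tilde x_i-\tilde x_j\|\le4\bar c\,\delta/\alpha_j\ \text{ for all }j<i\}.$$

Let $l$ be the largest index with $\alpha_l\le\alpha_\delta$. By (3.1), $\|\tilde x_j-\hat x\|\le2\bar c\,\delta/\alpha_j$ for $j\le l$. Hence $s\ge l$, and

$$\|\tilde x_s-\hat x\|\le6\bar c\,\delta/\alpha_l\le6\bar c\mu\,\psi^{-1}(\delta).$$

## 5. Examples showing sharpness

In this section $\delta=0$. After translating and rescaling, we may take $x_0=0$ and $L=1$ in the constructions.

### 5.1. Newton's method

**Example 5.1.** Let $X=\mathbb R$ and $d>1/2$. Choose $1/2<a<p_2<p_1<d$, and put $\Delta=p_1-p_2$ and $\lambda=\sqrt{1+2a}$. Let $F(x)=\int_0^xf$, where $f$ is smooth, takes values in $[1/\lambda,\lambda]$, and equals $1$ on $(-\infty,a]$. Since $\lambda-1\le a$ and $\lambda^2-1=2a$, we have $|f(x)/f(u)-1|\le|x|+|u|$. So Assumption 2 holds on $\mathbb R$.

Because $2/\lambda<\lambda$, for small $\Delta$ and $\alpha$ we can arrange that

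$$f(p_1)=f(p_2)=\frac1\lambda,\qquad \int_a^{p_2}(f-1)=\Big(1-\frac1\lambda\Big)\Delta,\qquad \int_{p_2}^{p_1}f=\Big(\frac2\lambda+\alpha\Big)\Delta .$$

With $y=(1+\alpha)p_1$ we find $H_\alpha(p_1)=-H_\alpha(p_2)=(1/\lambda+\alpha)\Delta$. Therefore (1.3) produces the sequence $0,p_1,p_2,p_1,p_2,\dots$. If $\alpha p_1<\Delta/\lambda$, then $F(p_1)>y$. Hence $0<\hat x<d$, and (1.4) holds.

### 5.2. Arbitrary methods

A *method with $N$ evaluations* is a deterministic rule of the following kind. It knows $x_0,\alpha,y^\delta,L,d$ and $F'(x_0)$. It selects points $z_1,\dots,z_N$ one after another, learning $F(z_j)$ and $F'(z_j)$ after each selection. It then returns a point $z_{N+1}$. No other operation is restricted.

The hard operators will be products $AP$. The nonlinear map $P$ is nearly isometric and reveals its structure only one step at a time. It is also triangular, which allows a diagonal operator $A$ to make the product monotone. Two lemmas prepare the construction.

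Let $E$ be a Euclidean space and let $S_0,\dots,S_{n-1}$ be maps of $E\times E$ into itself. Their *cascade* is the map $S^{(0)}\circ\dots\circ S^{(n-1)}$ of $E^{n+1}$, where $S^{(i)}$ applies $S_i$ to the entries numbered $i$ and $i+1$. Thus the image $\tilde w$ of $w=(w_0,\dots,w_n)$ is given by

$$c_n=w_n,\qquad (c_i,\tilde w_{i+1})=S_i(w_i,c_{i+1})\quad(i=n-1,\dots,0),\qquad \tilde w_0=c_0. \tag{5.1}$$

**Lemma 5.2.** *Given $0\le\vartheta<\pi/2$ and $\gamma>0$, there is $\kappa_0>0$, independent of $n$ and $E$, with the following property. If the $S_i$ are linear and*

$$\big|\|S_iv\|^2-\|v\|^2\big|\le\kappa_0\|v\|^2,\qquad \langle S_iv,v\rangle\ge(\cos\vartheta-\kappa_0)\|v\|^2 \tag{5.2}$$

*for all $v$, then their cascade $W$ satisfies $\|W^{\pm1}\|\le1+\gamma$ and $\|W-I\|\le2\sin\vartheta+\gamma$.*

**Proof.** Take $\kappa_0$ so small that $b=\cos\vartheta-\kappa_0>0$. Let $w\ne0$, $c=(c_0,\dots,c_n)$ and $\Sigma=\|w\|^2+\|c\|^2$. We sum (5.2) over the steps in (5.1), treating $w_n\mapsto c_n$ and $c_0\mapsto\tilde w_0$ as two further identity maps. This gives

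$$\big|\|\tilde w\|^2-\|w\|^2\big|\le\kappa_0\Sigma,\qquad \langle w+\tilde w,c\rangle\ge b\Sigma .$$

Since $\|c\|^2\le\Sigma$ and $2\|w\|\|c\|\le\Sigma$, the second inequality implies

$$b^2\Sigma\le\|w+\tilde w\|^2\le2\|w\|^2+2\|\tilde w\|^2,\qquad \|w+\tilde w\|\ge2b\|w\|.$$

Put $\kappa'=2\kappa_0/b^2$, which we may assume is less than $1$. Then $\|\tilde w\|^2/\|w\|^2$ lies between $\frac{1-\kappa'}{1+\kappa'}$ and $\frac{1+\kappa'}{1-\kappa'}$. By the parallelogram law,

$$\|\tilde w-w\|^2\le\Big(2+2\,\frac{1+\kappa'}{1-\kappa'}-4b^2\Big)\|w\|^2 .$$

The factor on the right tends to $4\sin^2\vartheta$ as $\kappa_0\to0$. ∎

Let $Z$ be the space of real matrices with rows $1,\dots,m$ and columns $0,\dots,n$, with the Euclidean norm. Put $\mathbf 1=(1,\dots,1)^T\in\mathbb R^m$.

**Lemma 5.3.** *Let $0<\theta<\pi/2$ and $0<\gamma\le1/4$. There are $B>0$ and $m_0\in\mathbb N$ such that for every $n\ge1$ and $m=m_0n$ there is a smooth family $W_t$, $0\le t\le\theta$, of diffeomorphisms of $Z$ with $W_0=I$, $W_t(0)=0$ and the following properties.*

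1. *Everywhere on $Z$ we have $\|(W_t')^{\pm1}\|\le1+\gamma$, $\|W_t'-I\|\le2\sin\theta+\gamma$ and $\|\partial_tW_t\|\le Bn\sqrt m$.*
2. *Row $k$ of $W_t(w)$ depends only on rows $1,\dots,k$ of $w$. Its derivative with respect to row $k$ is within $\gamma$ of the identity.*
3. *Suppose that columns $j,\dots,n$ of $w$ vanish, where $j\ge1$. Then on a neighborhood of $w$, for all $t$, the map $W_t-I$ depends only on columns $0,\dots,j$, and its values vanish in all other columns.*
4. *The matrix $\bar w=W_\theta^{-1}(\mathbf 1,0,\dots,0)$ satisfies $|\bar w_{m,n}|\ge\frac12\sin^n\theta$.*

**Proof.** *Step 1: a vector field.* The number $\kappa\in(0,1]$ will be fixed in Step 2, depending only on $\theta$ and $\gamma$. For $M\in\mathbb N$ put $\Lambda=\sum_{j=1}^M1/j$. Let $Q$ be the $m\times m$ matrix with $Q_{k,k-j}=1/(j\Lambda)$ for $1\le j\le M$, and with all other entries zero. Then $\|Q\|\le1$.

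The matrix $Q-Q^T$ is a finite section of a Toeplitz operator whose symbol has modulus $2\Lambda^{-1}|\sum_{j=1}^M j^{-1}\sin j\phi|$. These sine sums are bounded uniformly in $M$ and $\phi$. We may therefore fix $M$ so that $\|Q-Q^T\|\le\kappa$ for all $m$.

Choose a smooth function $\chi:[0,\infty)\to[0,1]$ which vanishes near $0$ and on some interval $[B_1,\infty)$, equals $1$ on $[\sin^n\theta,\sqrt{M+1}]$, and satisfies

$$s|\chi'(s)|\le\frac{\kappa}{4\sqrt{M+1}} .$$

This is possible, with $B_1$ independent of $n$, because $\int ds/s$ diverges at $0$ and at $\infty$.

Identify $\mathbb R^m\times\mathbb R^m$ with $\mathbb C^m$, keeping the real inner product. With indices below $1$ omitted, define

$$s_k(z)=\Big(\sum_{j=k-M}^k|z_j|^2\Big)^{1/2},\qquad D(z)=\operatorname{diag}\big(\chi(s_k(z))\big),\qquad Y(z)=\mathrm i\,D(z)QD(z)z .$$

The field $Y$ is smooth, vanishes near $0$, and satisfies $\|Y\|\le B_1\sqrt m$. Its component $Y_k$ depends only on $z_{k-2M},\dots,z_k$.

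If $\dot D$ denotes the derivative of $D$ in the direction $v$, then

$$Y'(z)v=\mathrm iDQDv+\mathrm i\dot DQDz+\mathrm iDQ\dot Dz,\qquad |\dot D_{kk}|\le|\chi'(s_k(z))|\,s_k(v).$$

Both $|z_k|$ and $|(QDz)_k|$ are at most $s_k(z)$, and $\sum_ks_k(v)^2\le(M+1)\|v\|^2$. So each of the last two terms in $Y'(z)v$ has norm at most $\kappa\|v\|/4$. For the first term we have

$$|\langle \mathrm iDQDv,v\rangle|\le\tfrac12\|Q-Q^T\|\|v\|^2,$$

and this term is strictly lower triangular. Consequently

$$\|Y'\|\le1+\kappa,\qquad |\langle Y'v,v\rangle|\le\kappa\|v\|^2,\qquad \|\partial Y_k/\partial z_k\|\le\kappa. \tag{5.3}$$

*Step 2: properties 1–3.* Let $\Gamma_t$ be the flow of $Y$, and let $W_t$ be the cascade of $n$ copies of $\Gamma_t$, acting on the columns.

For $v\ne0$, the vector $v(t)=\Gamma_t'(z)v$ solves $\dot v=Y'v$. By (5.3), $\ln\|v(t)\|$ changes with speed at most $\kappa$, and $v(t)/\|v(t)\|$ moves with speed at most $1+\kappa$. For small $\kappa$ and $0\le t\le\theta$ we obtain

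$$e^{-\kappa\theta}\|v\|\le\|\Gamma_t'v\|\le e^{\kappa\theta}\|v\|,\qquad \langle\Gamma_t'v,v\rangle\ge e^{-\kappa\theta}\cos((1+\kappa)\theta)\|v\|^2 .$$

The flow is lower triangular. Each $2\times2$ diagonal block of $\Gamma_t'$ solves the variational equation with coefficient $\partial Y_k/\partial z_k$, so it is within $e^{\kappa\theta}-1$ of the identity. Fix $\kappa$ so small that Lemma 5.2, with the given $\gamma$, applies to the maps $\Gamma_t'$ with $\vartheta=\theta$ and to their diagonal blocks with $\vartheta=0$.

The derivative $W_t'$ is a cascade of derivatives of $\Gamma_t$. Its diagonal block for row $k$ is the cascade of their $k$-th diagonal blocks. This proves property 2 and the bounds on $W_t'$.

By the chain rule, $\partial_tW_t$ is a sum of $n$ values of $Y$, each multiplied by the derivative of a partial cascade. These derivatives have norm at most $1+\gamma\le2$, again by Lemma 5.2. So $B=2B_1$ will do.

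In the situation of property 3, the factors $\Gamma_t^{(i)}$ with $i\ge j$ are applied first. They receive arguments near $0$ and therefore act as the identity. The remaining factors involve only columns $0,\dots,j$.

*Step 3: property 4.* We use the norm $\|z\|_*=\max_k2^k|z_k|$. By (5.3) and the dependence of $Y_k$ noted in Step 1,

$$|Y_k(z)-Y_k(z')|\le2\sum_{j=k-2M}^k|z_j-z_j'| .$$

So $Y$ is Lipschitz in $\|\cdot\|_*$ with constant $4^{M+1}$.

If $\zeta\in\mathbb C$ and $\sin^n\theta\le|\zeta|\le1$, then $D(\zeta\mathbf 1)=I$. The vector $Q\mathbf 1-\mathbf 1$ has entries in $[-1,0]$, and they vanish beyond the index $M$. Hence $\|Y(\zeta\mathbf 1)-\mathrm i\zeta\mathbf 1\|_*\le2^M$. Gronwall's inequality gives a constant $K_1\ge1$, depending only on $M$, such that

$$\|\Gamma_{-\theta}(z)-e^{-\mathrm i\theta}\zeta\mathbf 1\|_*\le K_1\big(\|z-\zeta\mathbf 1\|_*+1\big). \tag{5.4}$$

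Reading (5.1) backwards with $\tilde w=(\mathbf 1,0,\dots,0)$, we find $c_0=\mathbf 1$ and $c_{i+1}=\operatorname{Im}\Gamma_{-\theta}(c_i)$. The last column of $\bar w$ is $c_n$. By (5.4) and induction,

$$\|c_i-(-\sin\theta)^i\mathbf 1\|_*\le(2K_1)^i\qquad(0\le i\le n).$$

Choose $m_0$ with $2^{m_0}\ge4K_1/\sin\theta$. Then

$$|\bar w_{m,n}-(-\sin\theta)^n|\le2^{-m}(2K_1)^n\le\tfrac12\sin^n\theta .\qquad∎$$

**Theorem 5.4.** *Let $X$ be separable and infinite dimensional, let $L,d>0$, and let $0<\bar q<\min\{1,Ld/2\}$. There are $c,K>0$ with the following property. For every $N\ge1$, every $0<\alpha\le e^{-KN}$ and every method with $N$ evaluations, there are an operator $F:X\to X$ and exact data $y$ such that:*

- *$F$ is monotone, is of class $C^\infty$, and satisfies Assumption 2 on all of $X$;*
- *$F'(x_0)$ is compact, self-adjoint and of norm one;*
- *equation (1.1) has a unique solution $\hat x$, and $\|\hat x-x_0\|\le d$;*
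- *the output of the method satisfies $\|z_{N+1}-x_\alpha^0\|\ge c\,\bar q^{\,N}$.*

**Proof.** *Step 1: the operators.* Recall that $L=1$ and $x_0=0$. Choose $\theta\in(0,\pi/2)$, numbers $a,b$, and $\gamma\in(0,1/4]$ such that

$$\bar q<\sin\theta,\qquad \frac{2\sin\theta+2\gamma}{1-2\gamma}\le a<b<d .$$

Let $\omega:\mathbb R\to[0,\theta]$ be smooth, with $\omega=0$ on $(-\infty,a]$ and $\omega=\theta$ on $[b,\infty)$. Apply Lemma 5.3 with $n=N+1$. Fix $\nu_0>0$ with $\nu_0B\max|\omega'|\le\gamma$ and $2\nu_0\le d-b$, and put $\nu=\nu_0/(n\sqrt m)$.

Write $X$ as an orthogonal sum $E_0\oplus E_1\oplus\cdots$, where $E_0$ is spanned by a unit vector $e$ and $\dim E_k=2n+1$ for $k\ge1$. Let $A$ be multiplication by $81^{-k}$ on $E_k$.

Any choice of orthonormal vectors $u_{k,0},\dots,u_{k,n}\in E_k$, for $1\le k\le m$, defines an isometry $J:Z\to X$ by $Jw=\sum w_{k,i}u_{k,i}$. Set

$$P(x)=x+\nu J\big(W_{\omega(\langle x,e\rangle)}-I\big)(\nu^{-1}J^*x),\qquad F=AP,\qquad y=A\Big(be+\nu\sum_{k=1}^mu_{k,0}\Big).$$

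*Step 2: Assumption 2.* The derivative $T(x)=P'(x)$ is the sum of $I+J(W_t'-I)J^*$, with $t=\omega(\langle x,e\rangle)$, and a rank one operator. The latter maps $E_0$ into the range of $J$, vanishes on $E_0^\perp$, and has norm at most $\nu\max|\omega'|\,Bn\sqrt m\le\gamma$. By property 1 of Lemma 5.3,

$$\|T\|\le2,\qquad \|T^{-1}\|\le\frac1{1-2\gamma},\qquad \|T-I\|\le2\sin\theta+2\gamma .$$

Moreover $T(x)=I$ for $\|x\|\le a$, and in particular $F'(0)=A$. It follows that $\|T(u)^{-1}\|\,\|T(x)-I\|\le\|x\|$ for all $x,u\in X$. Therefore

$$\Phi(x,u,v)=T(u)^{-1}[T(x)-T(u)]v$$

has the properties required in Assumption 2.

*Step 3: monotonicity.* By property 2, $T$ is block lower triangular with respect to the spaces $E_k$, and its diagonal blocks are within $\gamma$ of the identity. For $v=\sum v_k$ with $v_k\in E_k$, put $\tilde v_k=9^{-k}v_k$. Then

$$\langle ATv,v\rangle=\sum_{k\ge l}9^{-(k-l)}\langle T_{kl}\tilde v_l,\tilde v_k\rangle\ge\Big(1-\gamma-2\sum_{j\ge1}9^{-j}\Big)\sum_k\|\tilde v_k\|^2\ge\tfrac12\langle Av,v\rangle .$$

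Hence

$$\langle F(x)-F(u),x-u\rangle\ge\tfrac12\langle A(x-u),x-u\rangle. \tag{5.5}$$

So $F$ is monotone and injective.

The solution of (1.1) is $\hat x=be+\nu J\bar w$. Since $W_\theta^{-1}$ fixes $0$ and is $(1+\gamma)$-Lipschitz, we have $\|\bar w\|\le2\sqrt m$. Thus $\|\hat x\|\le b+2\nu_0\le d$.

Both $\hat x$ and $x_\alpha^0$ lie in $E_0\oplus\dots\oplus E_m$, because the other components of the two equations are linear and homogeneous. We have $F(x_\alpha^0)-F(\hat x)=-\alpha x_\alpha^0$, and $\|x_\alpha^0\|\le d$ by (2.2). So (5.5) gives

$$\|x_\alpha^0-\hat x\|\le2\cdot81^m\alpha d. \tag{5.6}$$

*Step 4: the choice of $J$.* Fix the vectors $u_{k,0}$ arbitrarily. This determines $y$, and hence the first point $z_1$.

Suppose that $z_1,\dots,z_j$ and the vectors $u_{k,i}$ with $i<j$ have been determined, where $j\le n$. For each $k$ choose a unit vector $u_{k,j}\in E_k$ orthogonal to $u_{k,0},\dots,u_{k,j-1}$ and to $z_1,\dots,z_j$. This is possible because $2j<\dim E_k$.

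All later vectors will also be chosen orthogonal to $z_j$. Therefore columns $j,\dots,n$ of $J^*z_j$ vanish. By property 3, the restriction of $F$ to a neighborhood of $z_j$ depends only on the vectors already chosen. So $F(z_j)$ and $F'(z_j)$ are determined, and for $j\le N$ so is $z_{j+1}$.

At the end we have one operator $F$ on which the method produces $z_1,\dots,z_{N+1}$, and $z_{N+1}\perp u_{m,n}$. By property 4,

$$\|z_{N+1}-\hat x\|\ge|\langle\hat x,u_{m,n}\rangle|\ge\frac{\nu_0}{2\sqrt{m_0}}\,n^{-3/2}\sin^n\theta .$$

Since $m=m_0n$ and $n\le2N$, there is $K$, independent of $N$, such that the bound in (5.6) is at most half of the last expression whenever $\alpha\le e^{-KN}$. As $\sin\theta>\bar q$, the remaining half is at least $c\bar q^{\,N}$ for some $c>0$ independent of $N$. ∎

Fix $L$, $d$ and a separable infinite dimensional space $X$. Consider all problems (1.2) in which $F$ is monotone and differentiable on $X$, Assumption 2 holds on $X$, and (1.4) holds. Call $\bar q>0$ *attainable* if there are a constant $C$ and, for each $N$, a method with $N$ evaluations whose error is at most $C\bar q^{\,N}$ on all these problems. Let $q^*$ be the infimum of the attainable numbers.

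**Corollary 5.5.** *Some $\bar q<1$ is attainable if and only if $Ld<2$. In that case*

$$\frac{2-Ld}{600}\le1-q^*\le\frac{2-Ld}{2}.$$

**Proof.** Put $h=Ld$. Theorem 5.4 gives $q^*\ge\min\{1,h/2\}$. If $h<2$, Theorem 2.4 with $r\downarrow d$ gives $q^*\le(1+s)^{-1/2}$, where $s=(4-h^2)/384$. Since $(2-h)/192\le s\le1/96$, we have

$$1-(1+s)^{-1/2}\ge\frac s3\ge\frac{2-h}{600}.\qquad∎$$

## References

[1] **Alacaoglu, A., D. Kim and S.J. Wright,** Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, arXiv:2402.05071 (2024).

[2] **Argyros, I.K. and S. George,** Expanding the applicability of a Newton–Lavrentiev regularization method for ill-posed problems, *Mathematica*, **55(2)** (2013), 103–111.

[3] **Argyros, I.K. and S. George,** Improved convergence conditions of a Lavrentiev-type method for nonlinear ill-posed equations by using restricted convergence domains, *Annales Univ. Sci. Budapest., Sect. Comp.*, **46** (2017), 355–371.

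[4] **Argyros, I.K. and S. George,** Weaker convergence conditions of an iterative method for nonlinear ill-posed equations, in: *Understanding Banach Spaces*, Nova Science Publishers, 2019, 97–114.

[5] **Bakushinsky, A. and A. Smirnova,** On application of generalized discrepancy principle to iterative methods for nonlinear ill-posed problems, *Numer. Funct. Anal. Optim.*, **26** (2005), 35–48.

[6] **Carmon, Y., J.C. Duchi, O. Hinder and A. Sidford,** Lower bounds for finding stationary points I, *Math. Program.*, **184** (2020), 71–120.

[7] **George, S. and A.I. Elmahdy,** Quadratic convergence yielding iterative method for nonlinear ill-posed operator equations, *Comput. Methods Appl. Math.*, **12(1)** (2012), 32–45.

[8] **Halpern, B.,** Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957–961.

[9] **John, F.,** Rotation and strain, *Comm. Pure Appl. Math.*, **14** (1961), 391–413.

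[10] **Kahan, W.,** Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$, *Proc. Amer. Math. Soc.*, **39** (1973), 235–241.

[11] **Mahale, P. and M.T. Nair,** Iterated Lavrentiev regularization for nonlinear ill-posed problems, *ANZIAM J.*, **51** (2009), 191–217.

[12] **Nemirovsky, A.S. and D.B. Yudin,** *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] **Pereverzev, S.V. and E. Schock,** On the adaptive selection of the parameter in regularization of ill-posed problems, *SIAM J. Numer. Anal.*, **43** (2005), 2060–2076.

[14] **Polyak, B.T.,** Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.*, **4(5)** (1964), 1–17.

[15] **Popov, L.D.,** A modification of the Arrow–Hurwicz method for search of saddle points, *Math. Notes*, **28** (1980), 845–848.

[16] **Tautenhahn, U.,** On the method of Lavrentiev regularization for nonlinear ill-posed problems, *Inverse Problems*, **18** (2002), 191–207.

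[17] **Vasin, V. and S. George,** An analysis of Lavrentiev regularization method and Newton type process for nonlinear ill-posed problems, *Appl. Math. Comput.*, **230** (2014), 406–413.

[18] Exploring theoretical limits and discovering algorithms by optimizing mathematical proofs, arXiv:2612.33860 (2026), Supplementary Text S1.
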